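# Nonparametric Preference Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to check the output of a preference completion algorithm. Each of $n_2$ users has been assigned a ranking of $n_1$ items, each rating is observed with probability $p$, and we wish to estimate the fraction of users whose ranking is entirely correct. We prove that the minimax risk over all $n_1$ is exactly that of estimating the fraction of all-zero binary strings from the numbers of ones that survive, when each survives with probability $p^2$. The optimal error is therefore $n_2^{-\min\{1,\,p^2/(1-p^2)\}/2}$ up to a logarithmic factor, and a polynomial-time estimator attains it. With boundedly many rating levels, $p$ replaces $p^2$. We also learn an arbitrary distribution of rankings in polynomial time. The results for continuous ratings follow from a fact about graphs: the probability that a $p$-random vertex set is independent is always a probability generating function in $1-p^2$.

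## 1 Introduction

In the nonparametric model of Katz-Samuels and Scott (2017), user $u$ gives item $i$ the rating $g_u(f(x_i,y_u))$, where the features are hidden and $g_u$ is an unknown monotone function. They characterize the error-free collections of rankings, roughly, by two properties: agreement with the observed ratings, and agreement between users with nearby features. Only the first property can be checked, and it is a weak test. A ranking with one wrong pair passes it with probability $1-p^2$. The total number of wrong pairs is easy to estimate, but it does not reveal whether the errors affect a few users or all of them. We therefore ask: *can the observed ratings tell us how many users have been ranked correctly?*

They can, however many items there are, and our contributions are as follows. (i) We show that under vertex sampling every graph has the same independence probability as a matching of random size. (ii) We use this to identify the minimax risk exactly, and we give an efficient estimator with the optimal exponent. The parametric rate is attainable if and only if $p\ge1/\sqrt2$, and consistent estimation is possible if and only if $p^2\log n_2\to\infty$. (iii) We find the optimal exponent when a few errors are tolerated and when ratings are discrete. At $p=1/2$, for example, the error is $n_2^{-1/6}$ for continuous ratings and $n_2^{-1/2}$ for five-star ratings, up to logarithms. (iv) We recover the frequencies of all $n_1!$ rankings in polynomial time, assuming neither sparsity nor separation between users.

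## 2 Related Work

Guarantees for preference completion rest on structural assumptions, such as low rank (Park et al., 2015; Gunasekar et al., 2016) or a smooth latent model (Katz-Samuels and Scott, 2017; Liu et al., 2018). Our estimator evaluates the resulting rankings whether or not those assumptions hold. Krichene and Rendle (2020) study the bias of evaluation metrics computed from sampled items. Those metrics depend on the position of a given relevant item, whereas our target depends on all pairs jointly.

The closest work concerns lossy population recovery, introduced by Dvir et al. (2012). There, a distribution on binary strings is learned from samples whose bits are erased independently. Moitra and Saks (2013) gave a polynomial-time algorithm for every erasure rate. Polyanskiy, Suresh and Wu (2017) found the optimal exponent; see also De et al. (2017) and, for fixed populations, Polyanskiy and Wu (2019). These upper bounds do not apply directly to rankings. Each pairwise comparison is observed with probability $p^2$, but the erasures are strongly dependent, since one missing item removes $n_1-1$ comparisons. We show that this dependence costs nothing.

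We use the lower bound and the half-plane change of variables of Polyanskiy, Suresh and Wu. Our estimator damps the terms of an unbiased estimator, an idea due to Good and Toulmin (1956) and developed by Orlitsky et al. (2016). Its analysis uses a contour integral of Carleman type. Our second algorithm adapts the extend-and-prune scheme of Dvir et al.

For mixtures of $k$ rankings, Mao and Wu (2022) identify the components from the exact joint laws of $O(\log k)$ comparisons. De et al. (2018) obtain running time $n_1^{O(\log k)}$ from complete rankings under several noise models. We know of no earlier optimal rate for arbitrary populations of rankings with randomly missing items, nor of an earlier statement of Theorem 1 below.

## 3 Setup

**Notation:** Let $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A *$z$-sample* of a finite set keeps each element independently with probability $z$. A graph $G$ has $e(G)$ edges, and $G[S]$ is the subgraph induced by $S$. Complex powers use the principal branch. Put
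$$\alpha(q)=\min\Big\{\frac12,\ \frac{q}{2(1-q)}\Big\}.$$

**Model:** The rating matrix is $H_{i,u}=g_u(f(x_i,y_u))$, with $f$ 1-Lipschitz and each $g_u$ nondecreasing. User $u$ reveals the ratings of a $p$-sample $S_u$ of $[n_1]$. These samples are independent, and $p\in(0,1)$ is known.

Except in Theorem 3 and Corollary 1, we condition on the features and on the $g_u$, so $H$ is fixed. In the *continuous setting*, $H$ can be any real matrix: take finite feature spaces with the discrete metric, $f=H/c$ and $g_u(z)=cz$ for large $c$. In the *discrete setting*, $H$ is any matrix with entries in $[L]$, where $L\ge2$.

**Task:** We are given a ranking $\sigma(\cdot,u)$ of the items for each user. The *disagreement graph* $G_u$ has vertex set $[n_1]$ and joins $i$ to $j$ when
$$(H_{i,u}-H_{j,u})(\sigma(i,u)-\sigma(j,u))<0.$$
In the notation of Katz-Samuels and Scott, $\mathrm{dis}_0=\sum_ue(G_u)$ and $\widehat{\mathrm{dis}}=\sum_ue(G_u[S_u])$. For a tolerance $m\in\mathbb N$, we want to estimate
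$$\theta_m=\frac1{n_2}\,\big|\{u:e(G_u)\le m\}\big|.$$
We use no slack on the scale of $f$, because $f$ can be shrunk without changing $H$. The minimax risk is
$$R_m(n_2,p)=\inf_{\hat\theta}\ \sup_{n_1,H,\sigma}\big(\mathbb E(\hat\theta-\theta_m)^2\big)^{1/2}.$$
The estimator may be randomized and may use $\sigma$ and the numerical values of the observed ratings. We write $R_{m,L}$ for the risk in the discrete setting.

Although $\sigma$ is fixed here, the upper bounds also apply to learned rankings. Choose $p_1,p_2$ with $(1-p_1)(1-p_2)=1-p$. Assign each observed entry to training, to certification, or to both, with probabilities $p_1(1-p_2)/p$, $p_2(1-p_1)/p$ and $p_1p_2/p$. The two resulting samples are independent, with rates $p_1$ and $p_2$.

## 4 Algorithm

For a graph $G$ on a vertex set $V$, define
$$\psi_{G,m}(z)=\sum_{S\subseteq V:\ e(G[S])\le m}z^{|S|}(1-z)^{|V|-|S|},\qquad \phi_G=\psi_{G,0}.$$
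For $z\in[0,1]$, this is the probability that a $z$-sample spans at most $m$ edges. A $z$-sample of a $p$-sample $S$ is a $pz$-sample. Hence
$$\psi_{G,m}(1)=\mathbf 1\{e(G)\le m\},\qquad \mathbb E\,\psi_{G[S],m}(z)=\psi_{G,m}(pz),\tag{1}$$
where the second identity is one between polynomials. Evaluating the observed polynomial at $1/p$ thus gives an unbiased estimate, whose variance can be enormous. Certify damps its high-order terms.

**Algorithm 1 (Certify).** Input: the observed ratings, $\sigma$, $m$, and parameters $r\in\{1,2\}$, $s\in\mathbb N$, $\lambda\in(0,\infty]$.

1. For each user, expand $\psi_{G_u[S_u],m}(z)=\sum_kc_{u,k}z^k$.
2. Set $T_u=\sum_kc_{u,k}\,p^{-k}\omega_k$, where $\displaystyle\omega_k=\frac{1}{\Gamma(s+k/r+1)}\int_0^\lambda e^{-t}t^{s+k/r}\,dt$.
3. Return $\hat\theta=\frac1{n_2}\sum_uT_u$.

To carry out step 1 for $m=0$, list the observed ratings in increasing order of $\sigma$ as $h_1,\dots,h_K$. The independent sets are the nondecreasing subsequences. The number $A_{i,l}$ of those with length $l$ that end at $i$ satisfies $A_{i,1}=1$ and $A_{i,l}=\sum_{j<i,\,h_j\le h_i}A_{j,l-1}$. This gives the polynomial in $O(K^3)$ arithmetic operations.

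For general $m$, classify $S$ by the set $U$ of non-isolated vertices of $G[S]$. Let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. Then
$$\psi_{G,m}(z)=\sum_Uz^{|U|}(1-z)^{|\partial U|}\,\phi_{G-U-\partial U}(z),\tag{2}$$
where $U$ ranges over the sets, including $\emptyset$, that induce at most $m$ edges and no isolated vertex. Since $|U|\le2m$, step 1 takes polynomial time for fixed $m$.

The second algorithm calls Certify to find the common rankings in a population.

**Algorithm 2 (Recover).** Input: the observed ratings, $\delta$ and $\lambda$.

1. Let $\mathcal L_1$ contain the only ranking of $[1]$.
2. For $t=2,\dots,n_1$:
   - Form every ranking $\pi$ obtained by inserting item $t$ into a member of $\mathcal L_{t-1}$.
   - Let $\hat\nu_t(\pi)$ be the output of Certify on the items $[t]$, with $\pi$ assigned to every user and $(m,r,s)=(0,2,0)$.
   - Set $\mathcal L_t=\{\pi:\hat\nu_t(\pi)\ge\delta/2\}$. Report failure if $|\mathcal L_t|>4/\delta$.
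3. Return $\hat\nu$, equal to $\hat\nu_{n_1}$ on $\mathcal L_{n_1}$ and to $0$ elsewhere.

## 5 Analysis of Algorithm

If $G$ is a matching with $k$ edges, its edges are observed independently and $\phi_G(z)=(1-z^2)^k$. Our first result says that every $\phi_G$ is a mixture of these polynomials.

**Theorem 1.** *For every finite graph $G$ there is a probability distribution $\mu_G$ on $\mathbb N$ such that*
$$\phi_G(z)=\sum_{k\ge0}\mu_G(k)(1-z^2)^k\qquad\text{whenever }\operatorname{Re}z\ge0\text{ and }|1-z^2|\le1.$$
*In particular, $|\phi_G|\le1$ on this set, and $\mu_G(0)=\mathbf 1\{e(G)=0\}$.*

For example, the path on three vertices has $\phi_G(z)=1-2z^2+z^3$. With $x=1-z^2$, this equals $\frac12x+\frac38x^2+\frac1{16}x^3+\cdots$.

The set in Theorem 1 is one lobe of Bernoulli's lemniscate, and it is exactly the set where $\phi_G(z)$ is bounded uniformly in $G$. Indeed, matchings force $|1-z^2|\le1$. Stars have $\phi_G(z)=1-z+z(1-z)^k$ and so exclude the other lobe.

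Positive tolerances and discrete ratings call for a weaker form of the representation.

**Definition 1.** A polynomial $\psi$ has *type $(r,s)$* if, for $z\in(0,1]$,
$$\psi(z)=\sum_{j=0}^{rs}z^j\,\Psi_j(1-z^r)\le1,$$
where the $\Psi_j$ are power series with nonnegative coefficients.

The parameter $r$ determines the exponent of the error, while $s$ affects only logarithmic factors.

### 5.1 Continuous Ratings Setting

**Theorem 2.** *Let $n_2\ge2$, and run Certify with $r=2$ and $s=m$. For all $n_1$, $H$ and $\sigma$, its root mean squared error is at most*

*(a) $n_2^{-1/2}$, if $m=0$, $p^2\ge\frac12$ and $\lambda=\infty$;*

*(b) $\dfrac{1-p^2}{\sqrt{1-2p^2}}\;n_2^{-\alpha(p^2)}$, if $m=0$, $p^2<\frac12$ and $\lambda=2\alpha(p^2)\log n_2$;*

*(c) $15(2m+1)(\log n_2)^{m+1/2}\,n_2^{-\alpha(p^2)}$, for any $m$ and $p$, if $n_2\ge55$ and $\lambda=2\alpha(p^2)\log n_2$.*

We sketch the argument. The substitution $z=w^{-1/2}$ turns the interior of the lobe into the half-plane $\operatorname{Re}w>\frac12$. Our target is the value of $\phi_G$ at $w=1$. By (1) and Theorem 1, the values with $\operatorname{Re}w\ge1/(2p^2)$ have bounded unbiased estimates. If $p^2\ge\frac12$, the target is among them. Otherwise, Cauchy's formula expresses it through two vertical lines. Certify estimates the integral over the right line, and the damping makes the integral over the left line small.

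Now let the user features be i.i.d., with the item features fixed. Suppose each $g_u$ is strictly increasing and that, almost surely, no user rates two items equally. The users' true rankings are then i.i.d. with some law $\nu$.

**Theorem 3.** *Let $n_1\ge2$ and $\delta,\gamma\in(0,\frac12)$. Take $\lambda=2\log(8/\delta)$ if $p^2<\frac12$, and $\lambda=\infty$ otherwise. There is a constant $C_p$ such that, if*
$$n_2\ge C_p\,\delta^{-1/\alpha(p^2)}\log\frac{n_1}{\delta\gamma},$$
*then Recover satisfies $\max_\pi|\hat\nu(\pi)-\nu(\pi)|\le\delta$ with probability at least $1-\gamma$. It makes at most $4n_1^2/\delta$ calls to Certify.*

This yields a completion guarantee even when different kinds of users disagree on only one pair. Let $b^*$ be the largest probability of recovering a user's entire ranking, over rules that know $\nu$ and see the order of that user's rated items.

**Corollary 1.** *In the setting of Theorem 3, suppose the user feature space has $k$ points. If*
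$$n_2\ge C'_p\,(k/\gamma)^{1/\alpha(p^2)}\log(kn_1/\gamma),$$
*then a polynomial-time algorithm recovers the entire ranking of any given user with probability at least $b^*-\gamma$.*

### 5.2 Discrete Ratings Setting

**Theorem 4.** *Let $H\in[L]^{n_1\times n_2}$ and $n_2\ge55$. Run Certify with $r=1$, $s=L+2m$ and $\lambda=2\alpha(p)\log n_2$. Its root mean squared error is at most*
$$15(2s+1)(\log n_2)^{s+1/2}\,n_2^{-\alpha(p)}.$$

The exponent improves because a nondecreasing sequence of ratings has at most $L$ constant runs. Once the first item of each run is fixed, every remaining constraint concerns a single item.

## 6 A Necessary and Sufficient Condition for Consistent Certification

We compare certification with the following *counting problem*. The integers $N_1,\dots,N_n\in\mathbb N$ are unknown. We observe independent variables $M_u\sim\mathrm{Bin}(N_u,q)$ and estimate the fraction of indices with $N_u=0$. Let $B(n,q)$ be the minimax root mean squared error. In lossy population recovery, $N_u$ is the number of ones in a string and $M_u$ is the number that survive.

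**Theorem 5.** *For every $n_2$ and $p$,*
$$R_0(n_2,p)=B(n_2,p^2).$$
*Moreover, $R_m(n_2,p)\ge B(n_2,p^2)$ and $R_{m,L}(n_2,p)\ge B(n_2,p)$ for all $m\ge0$ and $L\ge2$.*

For the upper bound, we replace each observed graph by one draw from $\mu_{G_u[S_u]}$, which turns out to be a binomial observation. For the lower bound, we swap disjoint pairs of adjacent items and randomize the rating scales.

**Corollary 2.** *Fix $p\in(0,1)$. For fixed $m$ and $L$, up to powers of $\log n_2$,*
$$R_m(n_2,p)\asymp n_2^{-\alpha(p^2)},\qquad R_{m,L}(n_2,p)\asymp n_2^{-\alpha(p)}.$$
*If $m,L=o(\log n_2)$, the same statements hold up to factors $n_2^{o(1)}$. Furthermore, $R_0(n_2,p)=O(n_2^{-1/2})$ if and only if $p\ge1/\sqrt2$.*

**Corollary 3.** *Let $p$ depend on $n_2$. Then $R_0(n_2,p)\to0$ if and only if $p^2\log n_2\to\infty$.*

The lower bounds are worst-case statements over $H$ and $n_1$. A particular latent function $f$ may allow faster rates.

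## A Outline

Section B proves the results of Section 5. Section C contains the lemmas used in the theorem proofs. Section D proves the results of Section 6, and Section E states the published lower bound that we use.

## B Proofs for Section 5

*Proof of Theorem 1.* Put $F_G(x)=\phi_G(\sqrt{1-x})$. This function is analytic in the open unit disk and continuous on its closure. We show by induction on the number of vertices that its Taylor coefficients are nonnegative. For a graph without edges, including the graph without vertices, $F_G=1$.

Let $S$ be a $z$-sample with $0<z<1$. Differentiating with respect to each vertex's inclusion probability gives the Margulis–Russo formula:
$$-\phi_G'(z)=\sum_v\Pr\big(S\setminus\{v\}\text{ is independent and contains a neighbor of }v\big).$$
Order the vertices, and split the event for $v$ according to the first neighbor $i$ of $v$ that lies in $S$. Let $D_{v,i}$ consist of the neighbors of $v$ that precede $i$, together with the neighbors of $i$ other than $v$. Let $G_{v,i}=G-D_{v,i}-\{v,i\}$. The part of the event indexed by $i$ occurs exactly when

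- $i\in S$,
- $S$ avoids $D_{v,i}$, and
- the vertices of $S$ in $G_{v,i}$ form an independent set.

These conditions concern disjoint sets of vertices. Summing over ordered adjacent pairs,
$$-\phi_G'(z)=z\sum_{(v,i)}(1-z)^{|D_{v,i}|}\,\phi_{G_{v,i}}(z).$$
For $z=\sqrt{1-x}$ we have $dz/dx=-1/(2z)$, so the factor $z$ cancels:
$$F_G'(x)=\frac12\sum_{(v,i)}\big(1-\sqrt{1-x}\big)^{|D_{v,i}|}\,F_{G_{v,i}}(x).$$
The binomial series of $1-\sqrt{1-x}$ has nonnegative coefficients. By induction, so does $F_G'$. The constant term is $F_G(0)=\phi_G(1)=\mathbf 1\{e(G)=0\}\ge0$, which completes the induction.

Let $\mu_G(k)$ be the coefficients of $F_G$. Letting $x\uparrow1$ shows that they sum to $\phi_G(0)=1$. The series therefore converges uniformly to $F_G$ on the closed disk. Finally, every $z$ in the stated set is the principal value of $\sqrt{1-x}$ at $x=1-z^2$. ∎

*Proof of Theorem 2.* Put $q=p^2$. The $T_u$ are independent.

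In case (a), $T_u=\phi_{G_u[S_u]}(1/p)$ is unbiased by (1). Since $|1-1/q|\le1$, Theorem 1 gives $|T_u|\le1$.

In case (b), Lemma 4 allows us to apply Lemma 2 with $s=0$. Letting $a\downarrow1/(2q)$ and $b\downarrow\frac12$ gives, for every finite $\lambda$,
$$|T_u|\le\frac{q}{\sqrt{1-2q}}\,e^{\lambda(1/(2q)-1)},\qquad\big|\mathbb ET_u-\mathbf 1\{e(G_u)=0\}\big|\le e^{-\lambda/2}.\tag{3}$$
For $\lambda=\frac q{1-q}\log n_2$, the squared bias plus the variance of $\hat\theta$ is at most
$$\Big(1+\frac{q^2}{1-2q}\Big)n_2^{-2\alpha(q)}=\frac{(1-q)^2}{1-2q}\,n_2^{-2\alpha(q)}.$$

Case (c) follows from Lemmas 3 and 4. ∎

*Proof of Theorem 3.* Let $\nu_t$ be the law of the ranking restricted to $[t]$. Let $\mathcal C$ contain, for $2\le t\le n_1$, all extensions to $[t]$ of rankings with $\nu_{t-1}$-mass at least $\delta/4$. This family is deterministic, and $|\mathcal C|\le4n_1^2/\delta$.

Fix a ranking $\pi\in\mathcal C$ of $[t]$. The corresponding $T_u$ are i.i.d. If $q=p^2<\frac12$, then (3) shows that their mean is within $\delta/8$ of $\nu_t(\pi)$ and that
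$$|T_u|\le W:=\frac{q}{\sqrt{1-2q}}\,(8/\delta)^{1/q-2}.$$
If $q\ge\frac12$, they are unbiased and we may take $W=1$. By Hoeffding's inequality and a union bound, all estimates on $\mathcal C$ are accurate to $\delta/4$ except with probability
$$2|\mathcal C|\exp\big(-n_2\delta^2/(128W^2)\big).$$
Since $W^2/\delta^2=O_p(\delta^{-1/\alpha(q)})$, this is at most $\gamma$ for a suitable $C_p$.

On the event of accuracy, we claim that
$$\{\pi:\nu_t(\pi)\ge3\delta/4\}\subseteq\mathcal L_t\subseteq\{\pi:\nu_t(\pi)\ge\delta/4\}.$$
This is clear for $t=1$. If it holds for $t-1$, every ranking tested at step $t$ lies in $\mathcal C$. Every ranking of mass at least $3\delta/4$ is tested, because its restriction has at least that mass. Thresholding at $\delta/2$ gives both inclusions for $t$.

Thus the algorithm does not fail. Retained rankings have error at most $\delta/4$, and all others have mass below $3\delta/4$. The bound on the list sizes gives the number of calls. ∎

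*Proof of Corollary 1.* Run Recover on the users other than $u$, with accuracy $\delta=\gamma/(4k)$ and failure probability $\gamma/2$. Given the observed order $\tau$ on $S_u$, output an extension $\hat\pi_\tau$ that maximizes $\hat\nu$. If no listed ranking extends $\tau$, any extension will do.

Condition on $S_u$ and on an accurate $\hat\nu$. At most $k$ orders $\tau$ have positive probability. Our success probability is $\sum_\tau\nu(\hat\pi_\tau)$, whereas the optimum is $\sum_\tau\max_{\pi\text{ extending }\tau}\nu(\pi)$. Corresponding terms differ by at most $2\delta$. The total loss is at most $2k\delta+\gamma/2=\gamma$. ∎

*Proof of Theorem 4.* Combine Lemmas 3 and 5. ∎

## C Technical Lemmas

### C.1 Lemmas Common to Both Settings

Lemma 1 turns the type of a polynomial into a bound on a half-plane.

**Lemma 1.** *If $\psi$ has type $(r,s)$ with $r\in\{1,2\}$, then for $\operatorname{Re}w>\frac12$,*
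$$|\psi(w^{-1/r})|\le(2s+1)\Big(\frac{|w|}{\operatorname{Re}w-1/2}\Big)^s.$$

*Proof.* The terms in Definition 1 are nonnegative, so $\Psi_j(x)\le(1-x)^{-j/r}$ on $[0,1)$. The series therefore converge in the unit disk. By the identity theorem,
$$\psi\big((1-x)^{1/r}\big)=\sum_j(1-x)^{j/r}\Psi_j(x)$$
throughout the disk. Take $x=1-1/w$, which has $|x|<1$. Since $|\Psi_j(x)|\le\Psi_j(|x|)$, the $j$th term has modulus at most $(|w|-|w-1|)^{-j/r}$. Now
$$\frac1{|w|-|w-1|}=\frac{|w|+|w-1|}{2\operatorname{Re}w-1}\le\frac{|w|}{\operatorname{Re}w-1/2}.$$
The right side is at least $1$, we have $j/r\le s$, and there are at most $2s+1$ terms. ∎

Lemma 2 bounds the size and the bias of one user's contribution.

**Lemma 2.** *Suppose $\psi_{G_u[S],m}$ has type $(r,s)$ for every $S\subseteq[n_1]$. Let $q=p^r$, $\lambda<\infty$, $a>\max\{1,1/(2q)\}$ and $\frac12<b<1$. Then*
$$|T_u|\le\frac{(2s+1)\,e^{\lambda(a-1)}}{2(qa-\frac12)^s\sqrt{a(a-1)}},\qquad
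\big|\mathbb ET_u-\mathbf 1\{e(G_u)\le m\}\big|\le\frac{(2s+1)\,e^{\lambda(b-1)}}{2(b-\frac12)^s\sqrt{b(1-b)}}.$$

*Proof.* As a function of $\lambda$, the quantity $e^\lambda\omega_k$ is the convolution of $e^t$ with $t^{s+k/r}/\Gamma(s+k/r+1)$. Its Laplace transform is $w^{-s-k/r-1}/(w-1)$, which is integrable on the line $\operatorname{Re}w=a$. Inverting and summing over $k$ gives
$$T_u=\frac1{2\pi i}\int_{\operatorname{Re}w=a}\psi_{G_u[S_u],m}\big((qw)^{-1/r}\big)\,\frac{e^{\lambda(w-1)}}{w^{s+1}(w-1)}\,dw.\tag{4}$$
For $c>0$ with $c\ne1$, the Cauchy–Schwarz inequality gives
$$\frac1{2\pi}\int_{\operatorname{Re}w=c}\frac{|dw|}{|w||w-1|}\le\frac1{2\sqrt{c\,|c-1|}}.\tag{5}$$
Lemma 1 at the point $qw$, together with (5), proves the first bound.

By (1), taking expectations in (4) replaces the first factor of the integrand by $\psi_{G_u,m}(w^{-1/r})$. The integrand is then $O(|w|^{-2})$ at infinity in the strip $b\le\operatorname{Re}w\le a$. Its only possible singularity there is a simple pole at $w=1$, with residue $\psi_{G_u,m}(1)=\mathbf 1\{e(G_u)\le m\}$. The bias therefore equals the same integral over $\operatorname{Re}w=b$. Lemma 1 and (5) give the second bound. ∎

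**Lemma 3.** *Suppose the type hypothesis of Lemma 2 holds for every user. Let $n_2\ge2$, $\alpha=\alpha(p^r)$ and $\lambda=2\alpha\log n_2$. For every $\eta\in(0,\frac14]$, the root mean squared error of Certify is at most*
$$2(2s+1)\,\eta^{-s-1/2}\,n_2^{2\eta-\alpha}.$$
*In particular, for $n_2\ge55$ it is at most $15(2s+1)(\log n_2)^{s+1/2}n_2^{-\alpha}$.*

*Proof.* Let $\bar q=\min\{p^r,\frac12\}$, so that $2\alpha=\bar q/(1-\bar q)$. Apply Lemma 2 with $b=\frac12+\eta$ and $a=b/\bar q\ge1+2\eta$. Both denominators are at least $\eta^{s+1/2}$. Also,
$$\lambda(b-1)\le(\eta-\alpha)\log n_2,\qquad
\lambda(a-1)=\frac{\frac12-\bar q+\eta}{1-\bar q}\log n_2\le\big(\tfrac12-\alpha+2\eta\big)\log n_2.$$
The bias and the standard deviation of $\hat\theta$ are therefore each at most $(2s+1)\eta^{-s-1/2}n_2^{2\eta-\alpha}$. For the last claim, take $\eta=1/\log n_2$ and note that $2e^2<15$. ∎

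### C.2 Lemma for the Continuous Setting

**Lemma 4.** *For every graph $G$, the polynomial $\psi_{G,m}$ has type $(2,m)$.*

*Proof.* Group the terms of (2) by $j=|U|\le2m$, and put $x=1-z^2$. The factor $1-z=1-\sqrt{1-x}$ is a power series in $x$ with nonnegative coefficients. By Theorem 1, so is each factor $\phi_{G-U-\partial U}(z)$. Finally, $\psi_{G,m}(z)\le1$ because it is a probability. ∎

### C.3 Lemma for the Discrete Setting

**Lemma 5.** *If the ratings lie in $[L]$, then $\psi_{G,m}$ has type $(1,L+2m)$ for every induced subgraph $G$ of $G_u$.*

*Proof.* Order the vertices of $G$ by $\sigma(\cdot,u)$. To an independent set $S$, associate the set $Q$ that contains the first item of $S$ at each rating occurring in $S$. Ratings increase strictly along $Q$, so $|Q|\le L$.

Fix such a set $Q$. Call a vertex outside $Q$ *free* if some member of $Q$ precedes it and the last such member has the same rating. The independent sets associated with $Q$ are exactly the unions of $Q$ with a set of free vertices. If $d(Q)$ vertices outside $Q$ are not free, then
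$$\phi_G(z)=\sum_Qz^{|Q|}(1-z)^{d(Q)}.$$
This holds for every induced subgraph, so we may substitute it into (2). We obtain a sum of terms $z^j(1-z)^l$ with $j\le L+2m$, as required. ∎

## D Proofs for Section 6

*Proof of Theorem 5.*

**Upper bound.** Independently for each user, draw $M_u$ from $\mu_{G_u[S_u]}$. This uses only observed data. By Theorem 1 and (1), for $x\in[0,1]$,
$$\mathbb E\,x^{M_u}=\mathbb E\,\phi_{G_u[S_u]}(\sqrt{1-x})=\phi_{G_u}(p\sqrt{1-x})=\sum_k\mu_{G_u}(k)\,(1-p^2+p^2x)^k.$$
Thus $(M_u)$ has the law obtained by drawing independent $N_u\sim\mu_{G_u}$ and then $M_u\sim\mathrm{Bin}(N_u,p^2)$. Almost surely, $N_u=0$ if and only if $e(G_u)=0$, so the fraction of zeros is $\theta_0$. Apply an estimator for the counting problem and condition on $(N_u)$. This gives $R_0(n_2,p)\le B(n_2,p^2)$.

**Lower bound, continuous setting.** Fix $d\ge1$, and take $n_1=2(d+m)$ and $\sigma(i,u)=i$. Block $l$ consists of items $2l-1$ and $2l$. Its two ratings are
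$$3l+\xi\qquad\text{and}\qquad3l+\xi+1/d,$$
where $\xi$ is uniform on $[0,1]$, independently across blocks and users. To *flip* a block is to exchange these ratings, which creates exactly one disagreement. The last $m$ blocks are always flipped.

Given $N_u$, draw $N_u$ labels independently and uniformly from $[d]$, and flip every block that is drawn at least once. Then $e(G_u)\le m$ if and only if $N_u=0$.

Call one of the first $d$ blocks *full* if both of its items are observed. From a count $M_u\sim\mathrm{Bin}(N_u,p^2)$ alone, we simulate the user's observations as follows. Draw $S_u$, draw $M_u$ labels independently and uniformly from the full blocks, and generate the ratings as above. If no block is full, draw no labels.

We compare the true and simulated observations in total variation, in two steps.

1. Discard the true labels that fall outside the full blocks. This shifts at most $N_u$ observed uniform variables by $1/d$ each, and so costs at most $N_u/d$.
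2. Given $S_u$, with $A$ full blocks, the remaining labels are uniform on the full blocks and their number is $\mathrm{Bin}(N_u,A/d)$. Since $A\sim\mathrm{Bin}(d,p^2)$, replacing this number by $M_u$ costs at most $N_u\,\mathbb E|A/d-p^2|\le N_u/\sqrt d$.

Over all users, the distance is at most $2\sum_uN_u/\sqrt d$.

Let $\hat\theta$ be a certification estimator with worst-case mean squared error $\rho^2$. We may assume that it takes values in $[0,1]$. Let $\tilde\theta_d(M)$ be its expected value on data simulated from $M=(M_u)$. By Jensen's inequality, the mean squared error of $\tilde\theta_d$ at $(N_u)$ is at most
$$\rho^2+2\sum_uN_u/\sqrt d.$$
By a diagonal argument, $\tilde\theta_d$ converges at every point of $\mathbb N^{n_2}$ along some sequence $d\to\infty$. For fixed $(N_u)$, the vector $M$ takes finitely many values. The limiting estimator therefore has mean squared error at most $\rho^2$ at every $(N_u)$. Hence $B(n_2,p^2)\le\rho$.

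**Lower bound, discrete setting.** Take $d+m+1$ items and $\sigma(i,u)=i$. Each of the first $d$ items is a block by itself, rated $1$ normally and $2$ when flipped. The next $m$ items are rated $2$, and the last is rated $1$. There are exactly $m$ disagreements if no block is flipped, and more otherwise. A block is now full with probability $p$, and the preceding argument gives $B(n_2,p)\le R_{m,L}(n_2,p)$. ∎

Both corollaries use the following bounds for the counting problem.

**Lemma 6.** *For every $q\in(0,1)$, we have $B(n,q)\ge\frac12\sqrt{(1-q)/n}$. If $q<\frac12$ and $\delta:=B(n,q)+1/(2\sqrt n)<1/e$, then*
$$e\,\delta\log(1/\delta)\ge(c/n)^{\alpha(q)},$$
*where $c>0$ is a universal constant.*

*Proof.* Let the $N_u$ be independent and uniform on $\{0,1\}$. The expected posterior variance of each is $\frac{1-q}{2(2-q)}\ge\frac{1-q}4$, which proves the first claim.

For the second, apply an estimator for the counting problem to the numbers of observed ones in the setting of Proposition 1. The empirical fraction of zero strings is unbiased for the probability of the zero string, with standard deviation at most $1/(2\sqrt n)$. By the triangle inequality, the minimax error in Proposition 1 is at most $\delta$ in every dimension. Rearranging its conclusion gives the claim. ∎

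*Proof of Corollary 2.* In Lemma 6 we have $\log(1/\delta)\le\log(2\sqrt n)$. Hence, for fixed $q<\frac12$ and large $n$,
$$B(n,q)\ge c_q\,n^{-\alpha(q)}/\log n.$$
For $q\ge\frac12$, the first claim of Lemma 6 gives $B(n,q)\ge c_q\,n^{-1/2}$. Theorem 5 transfers these bounds to $R_m$ and $R_{m,L}$, and Theorems 2 and 4 give the matching upper bounds.

If $m,L=o(\log n_2)$, then $s=o(\log n_2)$. Lemma 3 bounds the error by $n_2^{-\alpha+2\eta+o(1)}$ for every fixed $\eta\in(0,\frac14]$, which suffices.

The last assertion follows from Theorem 2(a) and the lower bound, since $\alpha(p^2)<\frac12$ when $p^2<\frac12$. ∎

*Proof of Corollary 3.* Put $q=p^2$, and suppose $q\log n_2\to\infty$. By discarding ratings at random, we may replace $q$ with $\min\{q,\frac14\}$. Theorem 2(b) then gives $R_0\le2n_2^{-q/2}\to0$.

Conversely, suppose $R_0=B(n_2,q)\to0$. Only the indices $n_2$ with $q<\frac12$ need attention. Along them, Lemma 6 forces $(c/n_2)^{\alpha(q)}\to0$. Since $\alpha(q)\le q$, we conclude that $q\log n_2\to\infty$. ∎

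## E Useful Bounds

**Proposition 1** (Polyanskiy, Suresh and Wu, 2017, Theorem 1). *Suppose we observe $n$ independent strings from an unknown distribution on $\{0,1\}^d$, with each bit revealed independently with probability $q<\frac12$. Let $0<\delta<1/e$. If, for every $d$, the minimax root mean squared error for the probability of the zero string is at most $\delta$, then*
$$n\ge c\,\big(e\,\delta\log(1/\delta)\big)^{-2(1-q)/q},$$
*where $c>0$ is a universal constant.*
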